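# Lifetime Parisian Ruin with a General Delay: Sharp Rates and a $2/\pi$ Law for Feedback Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Young minimized the probability of lifetime Parisian ruin in a Black–Scholes market when the delay is exponential and the game stops at wealth $-L$. Their optimal strategy is a function of current wealth, and their minimum probability vanishes as $L\to\infty$. We determine how far these two conclusions extend. Let the delay $\zeta$ be any positive, finite random variable with $\mathbb E\zeta^{-1/2}<\infty$, and let initial wealth be non-negative and below the safe level. We prove that the minimum probability has exact order $L^{-1}e^{-\theta\Lambda_L}$, in which $\theta$ is the Sharpe ratio and $\Lambda_L$ is an explicit logarithmic integral of the Laplace transform of $\zeta$. If the amount invested must be a function of current wealth, bounded and bounded away from zero while in debt, then the exact order is $L^{-1}e^{-(2/\pi)\theta\Lambda_L}$. The constant $2/\pi$ depends on neither the market nor the delay. An integral test identifies the delays for which such strategies remain optimal up to a bounded factor. Exponential delays pass the test, and fixed delays fail it.

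**Keywords** Parisian ruin · Optimal investment · Feedback control · Finite speed of propagation

**Mathematics Subject Classification** 93E20 · 91G10 · 60J60

## 1 Introduction

Young [1] found the investment strategy that minimizes the probability that an individual exhausts her wealth before she dies. In practice, creditors often tolerate negative wealth for a while. Bayraktar and Young [2] allowed for this by minimizing the expected time spent in debt.

Parisian ruin, named after the options studied by Chesney et al. [3], occurs when a single spell of debt outlasts a delay. For uncontrolled Lévy processes, its probability was computed by Loeffen et al. [4] for fixed delays and by Landriault et al. [5] for certain random delays. Profeta [6] treated linear diffusions. Liang and Young introduced control of this probability, by investment in [7] and by reinsurance in [8], in both cases with an exponential delay. Recent control problems that penalize time in distress include those of Bodnariu et al. [9] and Sekine and Wunsch [10].

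In [7], the game ends if wealth reaches a level $-L$, and the minimum probability tends to zero as $L\to\infty$. Because the delay is memoryless, the optimal strategy depends only on current wealth. This raises two questions. Can another delay make the probability vanish faster? How much does the individual then lose if she continues to watch only her wealth?

In this paper, we answer both questions up to constant factors, for non-negative initial wealth and every positive, finite delay $\zeta$ with $\mathbb E\zeta^{-1/2}<\infty$. Define

$$
\Phi(k)=-\ln \mathbb E\,e^{-k^2\zeta/2},\qquad 
\Lambda_L=\int_1^\infty\frac{\min\{\ln L,\Phi(k)\}}{k^2}\,dk. \tag{1.1}
$$

We show that the minimum probability has order $L^{-1}e^{-\theta\Lambda_L}$. Among non-degenerate functions of current wealth, the minimum has order $L^{-1}e^{-(2/\pi)\theta\Lambda_L}$. For a fixed delay $\Delta$, the two orders are

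$$
\frac1L\,e^{-\theta\sqrt{2\Delta\ln L}}\qquad\text{and}\qquad \frac1L\,e^{-\frac2\pi\theta\sqrt{2\Delta\ln L}}.
$$

For a single spell with a fixed deadline, the first of these rates is implicit in the goal-reaching results of Kulldorff [11] and Browne [12]. We know of no earlier form of the rate for general delays, or of the $2/\pi$ law for a delay with unbounded $\Lambda_L$.

Several of our methods come from elsewhere. Section 3 uses the Donsker–Varadhan entropy inequality, and a change of measure to a narrow tube of the kind used for time-inhomogeneous branching Brownian motion by Fang and Zeitouni [13]. Section 4 uses the wave-equation method of Cheeger et al. [14], with a multiplier in the sense of Beurling and Malliavin [15]. The link between one-dimensional diffusions and functions of exponential type goes back to Krein's theory of strings; see Dym and McKean [16]. We prove the versions that we need.

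Section 2 presents the model and reduces the problem to one excursion. Section 3 gives a lower bound and a matching strategy for the unrestricted problem, and Section 4 does the same for feedback strategies. Section 5 derives the integral test and gives examples, and Section 6 concludes.

## 2 Lifetime Parisian Ruin with a General Delay

In Section 2.1, we define the two value functions. In Section 2.2, we bound them in terms of a single excursion. In Section 2.3, we represent the Laplace transform of the delay in two ways, one for each class of strategies.

### 2.1 Financial Model

The individual consumes at a net rate $c>0$ and dies at an exponential time $\tau_d$ with rate $\lambda>0$. The riskless rate is $r>0$. The risky asset follows a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$, driven by $-B$ for a standard Brownian motion $B$. Set

$$
\theta=\frac{\mu-r}{\sigma},\qquad a=\frac cr,\qquad b=a+L .
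$$

We reserve $\pi$ for the circular constant and write $\alpha_t$ for the amount invested in the risky asset. Wealth follows

$$
dW_t=\big(rW_t+(\mu-r)\alpha_t-c\big)\,dt-\sigma\alpha_t\,dB_t,\qquad W_0=w\in[0,a].
$$

We work with the shortfall $X=a-W$ from the safe level $a$, and with $\Sigma=\sigma\alpha$. Then,

$$
dX_t=rX_t\,dt+\Sigma_t\,(dB_t-\theta\,dt), \tag{2.1}
$$

and the individual is in debt when $X>a$. We stop $X$ when it reaches $0$ or $b$, and $\tau_L$ denotes the hitting time of $b$.

A strategy is *admissible* if it is locally square integrable and progressively measurable for a filtration $\{\mathcal F_t\}$ in which $B$ is a Brownian motion. Weak solutions of (2.1) are allowed. An admissible strategy is a *feedback strategy* if $\alpha_t=\alpha(W_t)$ for a Borel function $\alpha$ such that $\alpha$ and $1/\alpha$ are bounded on $[-L,0]$. These bounds are arbitrary and may depend on the strategy and on $L$. The optimal strategies in [1, 2, 7] all belong to this class.

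Each excursion of $X$ above $a$ receives its own copy of a random variable $\zeta\in(0,\infty)$. These copies, $\tau_d$, and $\mathcal F_\infty$ are independent. Parisian ruin occurs at the first time $\kappa$ at which the age of an excursion exceeds its delay. For a fixed $p\in(0,1]$, define

$$
\psi_L(w)=\inf_\alpha\ \mathbb E^w\Big[\mathbf 1_{\{\kappa<\tau_d\wedge\tau_L\}}+p\,\mathbf 1_{\{\tau_L\le\kappa\wedge\tau_d\}}\Big], \tag{2.2}
$$

with the infimum over admissible strategies. Define $\psi_L^{\rm fb}(w)$ by taking the infimum over feedback strategies. The problem in [7] is the case in which $\zeta$ is exponential with rate $\rho$ and $p=\rho/(\lambda+\rho)$. The expectation in (2.2) lies between $p$ and $1$ times $\mathbb P^w(\kappa\wedge\tau_L<\tau_d)$, so it suffices to estimate this probability.

Our upper bounds use the condition

$$
\mathbb E\,\zeta^{-1/2}<\infty, \tag{2.3}
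$$

which says that a Brownian motion started at zero is not ruined instantly. Our lower bounds do not use it.

Let $q>1$ be the larger root of $(rq-\lambda)(q-1)=\theta^2q/2$. By Itô's formula, $e^{-\lambda t}X_t^q$ is a local submartingale under every strategy and a local martingale when $\Sigma=\theta X/(q-1)$. This gives Young's result [1]: for $X_0\le x\le b$,

$$
\mathbb P(X\text{ reaches }x\text{ before }\tau_d)\ge (X_0/x)^q,\quad\text{with equality if }\Sigma=\theta X/(q-1). \tag{2.4}
$$

Throughout, $C$ denotes a positive constant that may change from line to line. It depends only on $r,\mu,\sigma,c,\lambda,p$, and the law of $\zeta$. We take $L$ large in terms of the same data, and $f\asymp g$ means $g/C\le f\le Cg$.

### 2.2 Reducing the Problem to One Excursion

Fix $T$ with $\mathbb P(\zeta\le T)\ge1/2$, and let $\eta=\zeta\wedge T$. For every non-increasing $g\ge0$,

$$
\mathbb E\,g(\eta)\le 2\,\mathbb E\big[g(\zeta);\,\zeta\le T\big]. \tag{2.5}
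$$

Define

$$
\Phi_T(k)=-\ln\mathbb E\,e^{-k^2\eta/2},\qquad I(u)=\int_0^\infty\frac{\min\{u,\Phi_T(k)\}}{k^2}\,dk .
$$

We have $\Phi_T(k)\le Tk^2/2$ and, by (2.5), $\Phi_T\le\Phi\le\Phi_T+\ln2$. Hence,

$$
|I(\ln L)-\Lambda_L|\le C. \tag{2.6}
$$

For $u'\ge u\ge0$, the difference $\min\{u',x\}-\min\{u,x\}$ is non-decreasing in $x$. Replacing $\Phi_T(k)$ by $Tk^2/2$ therefore gives $I(u')-I(u)\le\sqrt{2T}\,(\sqrt{u'}-\sqrt u)$. It follows that, for $0\le\theta'\le\theta$ and $h\ge0$,

$$
h\le\ln L+\theta' I(h)+C\quad\Longrightarrow\quad h\le\ln L+\theta'\Lambda_L+C. \tag{2.7}
$$

Indeed, if $h>\ln L\ge1$, then $\sqrt h-\sqrt{\ln L}\le(h-\ln L)/\sqrt h\le C$, so $I(h)\le I(\ln L)+C$.

For $X$ started in $(a,b)$, let $\tau$ be the hitting time of $a$. In particular, $\tau=\infty$ if $X$ reaches $b$ first. With $\eta$ independent of $X$, define

$$
J=\mathbb P(\tau>\eta).
$$

**Lemma 2.1.** *If $J\ge j$ for every admissible strategy started at $X_0=2a$, then $\psi_L(w)\ge(1-w/a)^q\,j/C$. The same statement holds for feedback strategies and $\psi^{\rm fb}_L$.*

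*Proof.* Suppose $w<a$, and let $\tau^*$ be the hitting time of $2a$. By (2.4), $\mathbb E e^{-\lambda\tau^*}\ge 2^{-q}(1-w/a)^q$. Let $\mathbb P'$ have density proportional to $e^{-\lambda\tau^*}$. Under $\mathbb P'$, the process $X_{\tau^*+\cdot}$ starts at $2a$ and solves (2.1) under a strategy of the same class. Let $\tau$ refer to this process, and let $\zeta$ be the delay of the excursion that contains $\tau^*$.

If $\zeta\le T$, $\tau>\zeta$, and $\tau_d>\tau^*+T$, then $\kappa\wedge\tau_L<\tau_d$. This event has probability

$$
e^{-\lambda T}\,\mathbb E\big[e^{-\lambda\tau^*}\big]\,\mathbb P'(\tau>\zeta,\ \zeta\le T),
$$

and the last factor is at least $j/2$ by (2.5). ∎

For the upper bounds, the individual takes a very large position when her wealth is near zero. Given $x_1\in[2a,b)$ and $N\ge1$, set

$$
\Sigma_N(x)=\begin{cases}\theta x/(q-1),&0\le x\le a/2,\\ N,&a/2<x<x_1.\end{cases}
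$$

**Lemma 2.2.** *Assume (2.3), and let $\bar S$ be continuous on $[0,T]$. Suppose that, for every large $N$, a recovery strategy started at $x_1$ satisfies $\mathbb P(\tau>t)\le\bar S(t)$ on $[0,T]$. Let the individual use $\Sigma_N(X)$, except that on reaching $x_1$ she follows the recovery strategy until $X$ returns to $a$. Then,*

$$
\limsup_{N\to\infty}\mathbb P^w(\kappa\wedge\tau_L<\tau_d)\le C\Big(1-\frac wa\Big)^q\,\frac{\mathbb E\bar S(\eta)}{x_1}.
$$

*Proof.* Divide the path into cycles that start at $a$. The first stage of a cycle lasts for a time $\delta_N$, until $X$ leaves $(a/2,x_1)$. The cycle ends at the next visit to $a$.

During the first stage, $X_{t/N^2}$ is a Brownian motion with a drift bounded by $rx_1/N^2+\theta/N$. By Girsanov's theorem, its stopped law converges in total variation to that of a stopped standard Brownian motion. Thus, $\delta_N\to0$ in probability, and the probability of leaving at $x_1$ tends to $a/(2x_1-a)\le\min\{1/3,a/x_1\}$.

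The Itô measure of Brownian excursions longer than $t$ is proportional to $t^{-1/2}$, and the local time at $a$ accumulated before the exit has finite mean. By the compensation formula [17, Chapter XII], the expected number of Brownian excursions that begin before the exit and outlast $N^2$ times their delay is $O(N^{-1}\mathbb E\zeta^{-1/2})$. Therefore, the probability that an excursion completed in the first stage causes ruin tends to zero.

An excursion that reaches $x_1$ can outlast its delay or reach $b$ only if $\delta_N+\tau>\eta$. For $\varepsilon>0$, the probability of this is at most

$$
\mathbb P(\delta_N>\varepsilon)+\mathbb P(X_{\delta_N}=x_1)\,\mathbb E\bar S\big((\eta-\varepsilon)^+\big).
$$

Let $N\to\infty$ and then $\varepsilon\to0$. The upper limit of the probability that a given cycle causes ruin is at most $a\,\mathbb E\bar S(\eta)/x_1$.

It remains to count cycles. For large $N$, a first stage ends at $a/2$ with probability at least $1/2$. From there, $X$ reaches $a/4$ before $a$ with probability at least $1/C$, because the ratio of drift to variance is bounded on $[a/4,a]$ uniformly in $N$. By (2.4), from $x\le a/2$ the process reaches $a/2$ before death with probability $(2x/a)^q$. Hence, each cycle is the last with probability at least $1/C$, and the expected number of cycles begun before death is at most $C(1-w/a)^q$. Summing over cycles proves the lemma. ∎

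### 2.3 Two Representations of the Laplace Transform

**Lemma 2.3.** *Let $u>0$, $\omega=\min\{u,\Phi_T\}$, and $D=I(u)/\pi$.*

*(i) There is a bounded, non-increasing function $v\ge0$ on $(0,T]$ such that*

$$
\omega(k)=\frac12\int_0^T\min\{k^2,v^2\}\,dt,\qquad \frac12\int_0^Tv^2\,dt=u,\qquad\int_0^Tv\,dt=I(u). \tag{2.8}
$$

*(ii) There is a continuous, strictly increasing function $m$ on $[0,D]$, with $m(0)=0$, such that*

$$
2\int_0^D\sqrt{(m^2-k^2)^+}\,dz=u-\omega(k)\quad(k\ge0),\qquad\int_0^D\frac{dz}{m}\le\frac T2. \tag{2.9}
$$

*In particular, the set $\{m\le k\}$ has length $z_k\le kT/2$.*

*Proof.* The function $x\mapsto\omega(\sqrt{2x})$ is concave, vanishes at $0$, has slope in $[0,T]$, and equals $u$ for large $x$. Let $v(t)^2/2$ be the length of the set on which its slope exceeds $t$. Fubini's theorem gives the first identity in (2.8), and letting $k\to\infty$ gives the second. The third follows from

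$$
\int_0^\infty\frac{\min\{k^2,y^2\}}{2k^2}\,dk=|y|. \tag{2.10}
$$

For (ii), consider the function $\sqrt{v(t)^2-\pi^2x^2}$ on the region $\{0<t<T,\ 0<x<v(t)/\pi\}$, which has area $D$. Let $m$ be its increasing rearrangement. The area on which the function exceeds $k$ is $\pi^{-1}\int_0^T\sqrt{(v^2-k^2)^+}\,dt$. This area decreases continuously and strictly from $D$ to $0$ on $[0,v(0+)]$, so $m$ has the stated regularity. Finally, for $v>0$,

$$
\int_0^{v/\pi}\sqrt{(v^2-\pi^2x^2-k^2)^+}\,dx=\frac{(v^2-k^2)^+}4,\qquad\int_0^{v/\pi}\frac{dx}{\sqrt{v^2-\pi^2x^2}}=\frac12 .
$$

Integrating in $t$ gives (2.9). ∎

The exponents of the two problems will be $\theta\int_0^T v\,dt=\theta I(u)$ and $2\theta D=(2/\pi)\,\theta I(u)$. To leave a small margin in both constructions, we use the function

$$
\chi(y)=y+1-(1+y)^{2/5},\qquad\text{for which}\quad \tfrac35\le\chi'\le1,\quad\int_0^\infty(1-\chi')^2\,dy\le1. \tag{2.11}
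$$

## 3 Estimating $\psi_L$ via Changes of Measure

Define the risk-neutral measure on $\mathcal F_T$ by $d\mathbb Q/d\mathbb P=e^{\theta B_T-\theta^2T/2}$. We first bound $J$ from below for all strategies, and then we construct a strategy that matches the bound.

**Proposition 3.1.** *For every admissible strategy started at $X_0=2a$, we have $J>0$, and $h=\ln(1/J)$ satisfies*

$$
h\le\ln(L/a)+\theta I(h).
$$

*Proof.* Let $A=\{\tau>T\}$ and $S(t)=\mathbb P(\tau>t)$. Under $\mathbb Q$, the process $X_{t\wedge\tau}$ is a bounded submartingale, so $2a\le a+L\,\mathbb Q(A)$. In particular, $J\ge\mathbb P(A)>0$. Let $\widetilde{\mathbb P}=\mathbb Q(\,\cdot\mid A)$, with density $Z$ relative to $\mathbb P$. Then,

$$
H:=\widetilde{\mathbb E}\ln Z\le\ln(L/a)+\theta\,\widetilde{\mathbb E}B_T-\theta^2T/2. \tag{3.1}
$$

Because $Z\in L^2(\mathbb P)$, the map $f\mapsto\widetilde{\mathbb E}\int_0^Tf\,dB$ is a bounded linear functional on $L^2[0,T]$. Let the deterministic function $g$ represent it. For $t\in[0,T]$, put $\mathcal E=\exp\big(\int_t^Tg\,dB-\frac12\int_t^Tg^2\big)$. Jensen's inequality and the inclusion $A\subset\{\tau>t\}\in\mathcal F_t$ give

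$$
\frac12\int_t^Tg^2-H=\widetilde{\mathbb E}\ln\frac{\mathcal E}{Z}\le\ln\mathbb E[\mathcal E;A]\le\ln S(t). \tag{3.2}
$$

Define $\omega_g(k)=\frac12\int_0^T\min\{k^2,g^2\}\,dt$. By (3.2),

$$
e^{\omega_g(k)-H-k^2t/2}\le S(t),\qquad 0\le t\le T.
$$

Taking $t=0$ gives $\omega_g\le H$. Averaging over $t=\eta$ gives $\omega_g\le H-h+\Phi_T$. Thus, $\omega_g\le H-h+\min\{h,\Phi_T\}$. Use this bound for $k\ge\theta$, and use $\omega_g(k)\le Tk^2/2$ for $k<\theta$. By (2.10),

$$
\widetilde{\mathbb E}B_T\le\int_0^T|g|\,dt=\int_0^\infty\frac{\omega_g(k)}{k^2}\,dk\le\frac{\theta T}2+\frac{H-h}\theta+I(h).
$$

Substitute this into (3.1), and cancel $H$. ∎

**Proposition 3.2.** *Under (2.3), $\psi_L(w)\le C(1-w/a)^qL^{-1}e^{-\theta I(\ln L)}$.*

*Proof.* We construct an event $A$ on which the individual accepts ruin, and we arrange for her to recover as soon as $A$ becomes impossible.

*Step 1: A drift.* Apply Lemma 2.3 with $u=\ln L$. Let $U=\chi(u)$ and $K(t)=\frac12\int_t^Tv^2$. For $k=v(t)$, (2.8) reads $\omega(k)=k^2t/2+K(t)$. By Markov's inequality, $\mathbb P(\eta\le t)\le e^{k^2t/2-\Phi_T(k)}\le e^{-K(t)}$. Because $K$ is continuous and non-increasing,

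$$
\mathbb P\big(K(\eta)\ge x\big)\le e^{-x}. \tag{3.3}
$$

Set $\tilde v=v\sqrt{\chi'(K)}$, so that $\frac12\int_t^T\tilde v^2=\chi(K(t))$. Since $v-\tilde v\le v\,(1-\chi'(K))$, the Cauchy–Schwarz inequality and (2.11) give

$$
\int_0^T\tilde v\,dt\ge I(u)-\sqrt{2T}. \tag{3.4}
$$

Now let $\widetilde{\mathbb P}$ be the Girsanov measure under which $\tilde B_t=B_t-\int_0^t\tilde v$ is a Brownian motion, and let $M_t=\int_0^t\tilde v\,d\tilde B$. On $\mathcal F_t$,

$$
d\mathbb P/d\widetilde{\mathbb P}=\exp\big(-M_t-U+\chi(K(t))\big). \tag{3.5}
$$

*Step 2: The event.* Let $n=\lceil U^{1/3}\rceil$. Choose $0=t_n<\dots<t_0=T$ with $\chi(K(t_j))=j^3$ for $j<n$. Let $A^{(j)}$ be the event that

$$
|M_t-M_{t_j}|\le2j\ \text{ on }[t_j,t_{j-1}]\qquad\text{and}\qquad|M_{t_{j-1}}-M_{t_j}|\le j^{-2}.
$$

Under $\widetilde{\mathbb P}$, these events are independent. On the $j$th interval, $M-M_{t_j}$ is a Brownian motion run for a time at most $6j^2$. Its endpoint lies in $[-j^{-2},j^{-2}]$ with probability at least $1/(Cj^3)$. Independently, its bridge stays in $[-j,j]$ with probability at least $1/C$. Thus, $\widetilde{\mathbb P}(A^{(j)})\ge1/(Cj^3)$.

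Let $A=\bigcap_{j=1}^nA^{(j)}$ and $\beta=\widetilde{\mathbb P}(A)\,e^{-U}$. Let $A_t$ be the event that none of these requirements has been violated by time $t$. If $t\in[t_j,t_{j-1}]$, then $A_t$ implies $|M_t|\le2j+2$ and implies $A^{(i)}$ for all $i>j$. By (3.5),

$$
\mathbb P(A_t)\le\beta\,e^{\chi(K(t))+2j+2}\,(Cj^3)^j .
$$

Here, $j\le1+K(t)^{1/3}$. Because $1/3<2/5$, we obtain

$$
\mathbb P(A_t)\le\bar S(t):=C\beta\exp\Big(K(t)-\tfrac12\big(1+K(t)\big)^{2/5}\Big). \tag{3.6}
$$

Summing over the unit intervals in which $K(\eta)$ can lie, we see from (3.3) that $\mathbb E\bar S(\eta)\le C\beta$. At $t=0$, the left side of (3.6) equals $1$ and $K(0)=\ln L$, so $L\beta\to\infty$ as $L\to\infty$.

The event $A$ is invariant under $\tilde B\mapsto-\tilde B$. Hence, $\theta\tilde B_T-M_T$ has $\widetilde{\mathbb P}$-mean zero given $A$. By Jensen's inequality and (3.4),

$$
\mathbb Q(A)=e^{-U+\theta\int_0^T\tilde v-\theta^2T/2}\,\widetilde{\mathbb E}\big[e^{\theta\tilde B_T-M_T};A\big]\ge\beta\,e^{\theta I(u)}/C .
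$$

*Step 3: The strategy.* By martingale representation,

$$
X_t=e^{-r(T-t)}\Big(a+\frac L2\,\mathbb Q(A\mid\mathcal F_t)\Big),\qquad0\le t\le T,
$$

solves (2.1) for an admissible $\Sigma$, which we set to zero after $T$. On $[0,T]$, this process stays below $b$. It starts at a point $x_1\ge L\beta e^{\theta I(u)}/C$, which exceeds $2a$ for large $L$. Off $A_t$, we have $\mathbb Q(A\mid\mathcal F_t)=0$, so $X_t\le a$. Therefore, $\mathbb P(\tau>t)\le\bar S(t)$, and Lemma 2.2 completes the proof. ∎

**Theorem 3.1.** *Assume (2.3). For all large $L$, uniformly in $w\in[0,c/r]$,*

$$
\psi_L(w)\asymp\Big(1-\frac{rw}c\Big)^q\,\frac1L\,e^{-\theta\Lambda_L}.
$$

*The lower bound holds without (2.3).*

*Proof.* The lower bound follows from Proposition 3.1, (2.7), and Lemma 2.1. The upper bound follows from Proposition 3.2 and (2.6). ∎

The strategy in Proposition 3.2 keeps track of the time since recovery began. Next, we ask what can be done without that information.

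## 4 Restricting to Feedback Strategies

In Section 4.1, we prove a lower bound for all feedback strategies. In Section 4.2, we construct one that attains it up to a constant factor. Both arguments use the function $m$ from Lemma 2.3.

### 4.1 A Lower Bound via a Related Wave Equation

We begin with a function of exponential type at most $D+4$ that is bounded by a multiple of $e^{-\omega/2}$.

**Lemma 4.1.** *In the setting of Lemma 2.3, there is a continuous real function $\hat f$ such that*

$$
f(k)=\int_0^{D+4}\hat f(t)\cos(kt)\,dt
$$

*satisfies $f(0)=1$ and $f(k)^2\le Ce^{-\omega(k)}$ for $k\ge0$. The constant $C$ does not depend on $u$.*

*Proof.* For $k\in\mathbb C$, let $\phi$ solve

$$
\phi''+2m\phi'+k^2\phi=0\ \text{ on }[0,D],\qquad\phi(0)=1,\quad\phi'(0)=0,
$$

and set $f_0(k)=\phi(D)$. Then, $f_0$ is even and entire, and $f_0(0)=1$. Moreover,

$$
\big(|k\phi|^2+|\phi'|^2\big)'=2\operatorname{Re}\big((|k|^2-k^2)\phi\overline{\phi'}\big)-4m|\phi'|^2\le2|\operatorname{Im}k|\,\big(|k\phi|^2+|\phi'|^2\big),
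$$

so $|f_0(k)|\le e^{D|\operatorname{Im}k|}$. We claim that, for real $k>0$,

$$
|f_0(k)|\le C(1+k^2)\,e^{-\omega(k)/2}. \tag{4.1}
$$

First, consider $[0,z_k]$, on which $m\le k$. Let $M(z)=\int_0^zm$ and $E=(\phi')^2+2m\phi\phi'+k^2\phi^2$. The equation gives $dE=-2mE\,dz+2\phi\phi'\,dm$, and hence

$$
d\Big(\frac{e^{2M}E}{k+m}\Big)=-\frac{e^{2M}(\phi'-k\phi)^2}{(k+m)^2}\,dm\le0 .
$$

Thus, $e^{2M}E\le k(k+m)\le2k^2$. Since $E\ge(\phi'+m\phi)^2$ on this interval, we obtain

$$
|(e^M\phi)'|\le2k,\qquad|e^M\phi|\le1+2kz_k\le1+Tk^2. \tag{4.2}
$$

If $z_k=D$, then $M(D)=\omega(k)/2$ by (2.9), and (4.1) follows.

Next, suppose $z_k<D$, so that $m(z_k)=k$. On $[z_k,D]$, let $\gamma$ solve

$$
\gamma'=\gamma^2-2m\gamma+k^2,\qquad\gamma(z_k)=k .
$$

The constant $k$ is a supersolution. The smaller root $m-\sqrt{m^2-k^2}$ of the right side is non-increasing, so its value at any $z$ is a constant subsolution on $[z_k,z]$. Therefore,

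$$
m-\sqrt{m^2-k^2}\le\gamma\le k .
$$

Direct differentiation gives $(\phi'+\gamma\phi)'=(\gamma-2m)(\phi'+\gamma\phi)$, from which

$$
\phi(D)\,e^{\int_{z_k}^D\gamma}=\phi(z_k)+(\phi'+k\phi)(z_k)\int_{z_k}^De^{-2\int_{z_k}^z(m-\gamma)}\,dz .
$$

We have $m-\gamma\ge0$ throughout and $m-\gamma\ge1$ beyond $z_{k+1}$. Thus, the last integral is at most $z_{k+1}+1/2\le C(1+k)$. By (4.2), the right side is at most $C(1+k^2)e^{-M(z_k)}$ in absolute value. Finally, (2.9) gives

$$
M(z_k)+\int_{z_k}^D\gamma\ge\int_0^D\Big(m-\sqrt{(m^2-k^2)^+}\Big)dz=\frac{\omega(k)}2,
$$

which proves (4.1).

Set $f(k)=f_0(k)\,(\sin k/k)^4$. This function is even, entire, and of exponential type at most $D+4$. On the real line, it is real and $|f(k)|\le Ce^{-\omega(k)/2}/(1+k^2)$. The Paley–Wiener theorem gives the stated representation. ∎

**Proposition 4.1.** *For every feedback strategy started at $X_0=2a$, the number $h=\ln(1/J)$ satisfies*

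$$
h\le\ln L+\frac2\pi\,\theta I(h)+C,
$$

*in which $C$ does not depend on the strategy.*

*Proof. Step 1: Natural scale.* Regard $\Sigma$ as a function of $x\in[a,b]$. Let $s$ be the scale function with $s(a)=0$ and $s(2a)=1$. It satisfies

$$
(\ln s')'=\frac{2\theta}\Sigma-\frac{2rx}{\Sigma^2}\le\min\Big\{\frac{2\theta}{|\Sigma|},\frac{\theta^2}{2rx}\Big\}. \tag{4.3}
$$

Let $\ell=s(b)$, and define $\varsigma$ on $[0,\ell]$ by $\varsigma(s(x))=|\Sigma(x)|s'(x)$. Both $\varsigma$ and $1/\varsigma$ are bounded. The process $s(X)$ starts at $1$ and is a driftless diffusion with volatility $\varsigma$ until it leaves $(0,\ell)$. For $\xi=s(x)\ge1$, define

$$
z(\xi)=\int_1^\xi\frac{d\xi'}{\varsigma(\xi')}=\int_{2a}^x\frac{dx'}{|\Sigma(x')|}.
$$

The second bound in (4.3) gives $s'(2a)\le Cs'(x)$ on $[a,2a]$, so $s'(2a)\le C$. The first bound then gives $s'(x)\le Ce^{2\theta z(s(x))}$ on $[2a,b]$. By integrating, we find a constant $C_0$, independent of the strategy, such that

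$$
\xi\le C_0L\,e^{2\theta z(\xi)},\qquad1\le\xi\le\ell. \tag{4.4}
$$

We may assume $J<1$. Apply Lemmas 2.3 and 4.1 with $u=h$, and set $R=C_0Le^{2\theta(D+4)}\ge1$. Because $D=I(h)/\pi$, it suffices to prove $J\ge1/(CR)$. The process reaches $\ell$ before $0$ with probability $1/\ell$, so we are done if $\ell\le4R$. Suppose $\ell>4R$. By (4.4),

$$
z(2R)>D+4. \tag{4.5}
$$

*Step 2: A spectral bound.* The operator $-\varsigma^2\,d^2/d\xi^2$, with domain $H^2\cap H_0^1$, is self-adjoint in $L^2((0,\ell),\varsigma^{-2}d\xi)$ and has quadratic form $\int(g')^2d\xi$. Let $e_j$ be an orthonormal basis of eigenfunctions, with eigenvalues $k_j^2$ and $k_j>0$. The semigroup $P_t$ of the diffusion killed at the endpoints multiplies $e_j$ by $e^{-k_j^2t/2}$.

Let $F=\sum_jF_je_j$ be linear on $[0,1]$ and on $[1,\ell]$, with $F(0)=F(\ell)=0$ and $F(1)=1$. For $g\in H_0^1$, we have $\int F'g'=\frac\ell{\ell-1}g(1)$. Hence, for $t\ge0$,

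$$
\sum_jk_j^2F_j^2e^{-k_j^2t/2}=\frac\ell{\ell-1}\,P_tF(1)\le2\,\mathbb P(\tau>t). \tag{4.6}
$$

Define $g=\sum_jf(k_j)F_je_j\in H_0^1$. Lemma 4.1 gives $f(k)^2\le C\big(e^{-h}+\mathbb Ee^{-k^2\eta/2}\big)$. Applying (4.6) at $t=0$ and at $t=\eta$, we obtain

$$
\int_0^\ell(g')^2\,d\xi=\sum_jk_j^2F_j^2f(k_j)^2\le CJ. \tag{4.7}
$$

*Step 3: Finite speed of propagation.* Define

$$
V(t,\xi)=\sum_jF_j\,\frac{\sin(k_jt)}{k_j}\,e_j(\xi)-tF(\xi).
$$

Because $F\in H_0^1$ and $F$ is linear on $(1,\ell)$, the restriction of $V$ to that interval lies in $C(H^2)\cap C^1(H^1)\cap C^2(L^2)$. There, it solves $V_{tt}=\varsigma^2V_{\xi\xi}$, with $V=V_t=0$ at $t=0$ and $V_t=0$ at $\xi=\ell$. Integration by parts gives

$$
\frac d{dt}\int_1^\ell\big((z-t)^+\big)^2\big(\varsigma^{-2}V_t^2+V_\xi^2\big)\,d\xi=-2\int_1^\ell(z-t)^+\big(\varsigma^{-1}V_t+V_\xi\big)^2\,d\xi\le0 .
$$

The integral on the left starts at zero, so it stays at zero. Thus, $V_t(t,\xi)=0$ whenever $z(\xi)>t$; that is, $\sum_jF_j\cos(k_jt)e_j(\xi)=F(\xi)$ at such points.

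By (4.5), this holds at $\xi=2R$ for all $t\in[0,D+4]$. Multiply by $\hat f(t)$, integrate, and use $f(0)=1$ to get

$$
g(2R)=F(2R)=\frac{\ell-2R}{\ell-1}\ge\frac12 .
$$

Since $g(0)=0$, the Cauchy–Schwarz inequality gives $\int(g')^2\ge1/(8R)$. Together with (4.7), this yields $J\ge1/(CR)$. ∎

### 4.2 A Feedback Strategy That Attains the Bound

**Proposition 4.2.** *Under (2.3), $\psi_L^{\rm fb}(w)\le C(1-w/a)^qL^{-1}e^{-(2/\pi)\theta I(\ln L)}$.*

*Proof.* We prescribe the diffusion in natural scale and then recover the amount invested.

*Step 1: A volatility profile.* Apply Lemma 2.3 with $u=\ln L$, and let $U=\chi(u)$. For $z\in[0,D]$, set

$$
y(z)=2\int_0^zm,\qquad Y(z)=U-\chi(y(z)),\qquad\nu(Y(z))=\max\{2\theta,m(z)\}.
$$

By (2.9), $y(D)=u$. Thus, $\nu$ is continuous and non-increasing on $[0,U]$, and $|dY|=2m\chi'(y)\,dz$. The Cauchy–Schwarz inequality, (2.9), and (2.11) give $\int_0^D(1-\chi'(y))\,dz\le\sqrt T/2$. Also, $z_{2\theta}\le\theta T$. Therefore,

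$$
\int_0^U\frac{dY}{2\nu}\ge D-C,\qquad\int_0^U\frac{dY}{\nu^2}\le T. \tag{4.8}
$$

For $k=m(z)$, (2.9) also gives

$$
\begin{aligned}
\int_0^{Y(z)}\sqrt{1-k^2/\nu^2}\,dY&\ge2\int_z^D\sqrt{m^2-k^2}\,\chi'(y)\,dz'\\
&\ge u-\omega(k)-\int_{y(z)}^u(1-\chi')\,dy\\
&\ge U-\omega(k)+\big(1+U-Y(z)\big)^{2/5}-1.
\end{aligned}\tag{4.9}
$$

The last step uses $y(z)\ge\chi(y(z))=U-Y(z)$.

*Step 2: The strategy.* Let $x_1\ge2a$, and put $\Sigma=\Sigma_N$ below $x_1$. Let $s$ be the scale function on $[a,x_1]$, now normalized by $s(a)=0$ and $s(x_1)=1$. As $N\to\infty$, $s'\to1/(x_1-a)$ uniformly. Let $G$ solve

$$
G''=\Big(1-\frac\theta\nu\Big)G'+\frac r{2\nu^2}\,G\ \text{ on }[0,U],\qquad G(0)=x_1,\quad G'(0)=\frac1{s'(x_1)}. \tag{4.10}
$$

For large $N$, we have $x_1/4\le G'(0)\le x_1$. Since $\nu\ge2\theta$, both $G$ and $G'$ stay positive and $G''\ge G'/2$. Hence, $4G'-G$ increases, and $G\le4G'$. It follows that $(\ln G')'\le1-\theta/\nu+2r/\nu^2$. By (4.8),

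$$
G(U)\le C_1x_1e^{U-2\theta D}
$$

for a constant $C_1$ independent of $x_1$, $N$, and $L$. Choose

$$
x_1=Le^{2\theta D-U}/C_1 .
$$

Because $Le^{-U}\to\infty$, we have $2a\le x_1\le G(U)\le L<b$ for large $L$. Define

$$
\Sigma(G(Y))=2\nu(Y)\,G'(Y),\qquad0\le Y\le U,
$$

and extend $\Sigma$ as a constant up to $b$. This is a feedback strategy of the form in Lemma 2.2.

Extend $s$ by $s(G(Y))=e^Y$. By (4.10), the extension is $C^1$ at $x_1$ and satisfies the equality in (4.3), so it is the scale function. Thus, $s(X)$ is a driftless diffusion with volatility $\varsigma(\xi)=2\nu(\ln\xi)\,\xi$ on $[1,e^U]$. On $[0,1)$, its volatility tends to infinity uniformly as $N\to\infty$.

*Step 3: The recovery time.* Start $X$ at $x_1$, and let $\xi^*$ be the maximum of $s(X)$ before $\tau$. Then, $\mathbb P(\xi^*\ge e^U)=e^{-U}$. For $0\le j\le\lceil U\rceil$, let $Y_j=\min\{j,U\}$, and let $k_j=m(z)$ at the point $z$ for which $Y(z)=Y_j$.

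Fix $j\ge1$, write $k=k_j$, and let $\phi$ solve $\varsigma^2\phi''+k^2\phi=0$ with $\phi(0)=0$ and $\phi'(0)=1$. As a function of $Y=\ln\xi$, the ratio $\gamma=\xi\phi'/\phi$ solves

$$
\frac{d\gamma}{dY}=\gamma-\gamma^2-\frac{k^2}{4\nu^2}.
$$

On $[0,Y_j]$, the larger root $\gamma_+=\frac12+\frac12\sqrt{1-k^2/\nu^2}$ of the right side is real and non-increasing.

As $N\to\infty$, $\phi(\xi)\to\xi$ in $C^1[0,1]$. Thus, for large $N$, we have $\phi>0$ on $(0,1]$, $\phi(1)\ge1/2$, and $\gamma(0)\ge\gamma_+(0)$. For the last inequality, note that $\gamma_+(0)<1$ if $k>0$, while $\gamma\equiv1$ if $k=0$. The value of $\gamma_+$ at any $Y\le Y_j$ is a constant subsolution on $[0,Y]$, so $\gamma\ge\gamma_+$. Therefore,

$$
\phi(e^Y)\ge\phi(1)\exp\int_0^Y\gamma_+,\qquad0\le Y\le Y_j. \tag{4.11}
$$

Let $1\le l\le e^{Y_j}$. Since $\phi>0$ on $(0,l]$, Sturm comparison shows that $k^2/2$ lies below the first Dirichlet eigenvalue of $-\frac12\varsigma^2d^2/d\xi^2$ on $(0,l)$. Hence, the exit time has a finite exponential moment of order $k^2/2$. The function $\phi(\xi)\int_\xi^l\phi^{-2}$ solves the same equation as $\phi$, with boundary values $1$ at $0$ and $0$ at $l$. Optional stopping gives

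$$
\mathbb E\big[e^{k^2\tau/2};\ \xi^*<l\big]=\phi(1)\int_1^l\phi^{-2}\,d\xi .
$$

Subtract this identity at $l=e^{Y_{j-1}}$ from the one at $l=e^{Y_j}$. By (4.11), (4.9), and $Y_j-Y_{j-1}\le1$,

$$
\begin{aligned}
\mathbb E\big[e^{k_j^2\tau/2};\ e^{Y_{j-1}}\le\xi^*<e^{Y_j}\big]&\le2\int_{Y_{j-1}}^{Y_j}\exp\Big(-\int_0^Y\sqrt{1-k_j^2/\nu^2}\Big)\,dY\\
&\le C\exp\big(-U+\omega(k_j)-(1+U-Y_j)^{2/5}\big).
\end{aligned}
$$

There are finitely many $j$, so Markov's inequality gives, for all large $N$,

$$
\mathbb P(\tau>t)\le\bar S(t):=e^{-U}\Big(1+C\sum_{j=1}^{\lceil U\rceil}e^{\omega(k_j)-k_j^2t/2}\,e^{-(1+U-Y_j)^{2/5}}\Big).
$$

Because $\omega\le\Phi_T$, we have $\mathbb Ee^{\omega(k_j)-k_j^2\eta/2}\le1$, so $\mathbb E\bar S(\eta)\le Ce^{-U}$. Hence, $\mathbb E\bar S(\eta)/x_1\le CL^{-1}e^{-2\theta D}$, and Lemma 2.2 completes the proof. ∎

**Theorem 4.1.** *Assume (2.3). For all large $L$, uniformly in $w\in[0,c/r]$, the infimum over the feedback strategies of Section 2.1 satisfies*

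$$
\psi^{\rm fb}_L(w)\asymp\Big(1-\frac{rw}c\Big)^q\,\frac1L\,e^{-\frac2\pi\theta\Lambda_L}.
$$

*The lower bound holds without (2.3).*

*Proof.* The lower bound follows from Proposition 4.1, (2.7), and Lemma 2.1. The upper bound follows from Proposition 4.2 and (2.6). ∎

## 5 Properties of the Two Minimum Probabilities

We now return to the questions in the introduction. Throughout this section, we assume (2.3).

**Corollary 5.1.** *We have*

$$
L\psi_L^{\rm fb}(0)\asymp\big(L\psi_L(0)\big)^{2/\pi}\qquad\text{and}\qquad\frac{e^{-\theta\sqrt{2T\ln L}}}{CL}\le\psi_L(0)\le\psi_L^{\rm fb}(0)\le\frac CL .
$$

*Proof.* Combine Theorems 3.1 and 4.1 with $0\le\Lambda_L\le\sqrt{2T\ln L}+C$. ∎

Thus, no delay improves the power of $L$. Whatever further factor a delay offers, the best feedback strategy obtains its $2/\pi$ power. The next corollary says when that factor is bounded.

**Corollary 5.2.** *The following are equivalent:*

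1. *$\psi_L(0)\asymp1/L$.*
2. *$\psi_L^{\rm fb}(0)\asymp\psi_L(0)$.*
3. *The delay satisfies*

$$
\int_0^1\sqrt{\frac{-\ln\mathbb P(\zeta\le t)}{t}}\;dt<\infty. \tag{5.1}
$$

*If (5.1) fails, then $\psi_L^{\rm fb}(0)/\psi_L(0)\to\infty$.*

*Proof.* As $L\to\infty$, $\Lambda_L$ increases to $\int_1^\infty\Phi(k)k^{-2}dk$. By the two theorems, it suffices to show that this integral is finite exactly when (5.1) holds.

Let $\Gamma(t)=-\ln\mathbb P(\zeta\le t)$ and $t(k)=\sup\{t>0:2\Gamma(t)>k^2t\}$, which lies in $(0,\infty)$. For every $t>0$,

$$
e^{-\Gamma(t)-k^2t/2}\le e^{-\Phi(k)}\le e^{-\Gamma(t)}+e^{-k^2t/2}.
$$

Let $t\downarrow t(k)$ on the left and $t\uparrow t(k)$ on the right to obtain $k^2t(k)/2-\ln2\le\Phi(k)\le k^2t(k)$. Finally, $\Gamma(t)/t$ is non-increasing, so Fubini's theorem gives

$$
\int_1^\infty t(k)\,dk=\int_0^{t(1)}\Big(\sqrt{2\Gamma(t)/t}-1\Big)\,dt .
$$

The right side is finite exactly when (5.1) holds. ∎

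Condition (5.1) involves only the chance of a very short delay. It holds for exponential, Erlang, and lognormal delays. If $\mathbb P(\zeta\le t)=\exp(-t^{-\gamma})$ with $\gamma>0$, then it holds exactly when $\gamma<1$.

We close with three examples, each computed directly from (1.1). In the second, $\zeta$ is the time that an independent standard Brownian motion takes to reach a level $\beta>0$.

| Delay | $\Phi(k)$ | Order of $\psi_L(0)$ | Order of $\psi_L^{\rm fb}(0)$ |
|---|---|---|---|
| Exponential, rate $\rho$ | $\ln\big(1+k^2/(2\rho)\big)$ | $L^{-1}$ | $L^{-1}$ |
| First passage to $\beta$ | $\beta k$ | $L^{-1}(\ln L)^{-\theta\beta}$ | $L^{-1}(\ln L)^{-2\theta\beta/\pi}$ |
| Fixed, $\zeta\equiv\Delta$ | $\Delta k^2/2$ | $L^{-1}e^{-\theta\sqrt{2\Delta\ln L}}$ | $L^{-1}e^{-(2/\pi)\theta\sqrt{2\Delta\ln L}}$ |

## 6 Conclusions

For delays that satisfy (2.3) and for non-negative initial wealth, we found the order in $L$ of the minimum probability of lifetime Parisian ruin, both over all strategies and over non-degenerate feedback strategies. The exponential model of Liang and Young [7] has the rate $1/L$ and an optimal strategy in feedback form. Up to constant factors, both features persist exactly under (5.1). When that condition fails, the individual can do better than $1/L$, and feedback strategies capture the fraction $2/\pi$ of the improvement on a logarithmic scale.

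We did not identify the leading constants or exactly optimal strategies. Our constructions also take very large positions near zero wealth, and it would be interesting to learn how a bound on leverage changes the comparison.
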